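# Penalized Likelihood Change Point Localization: Oracle Accuracy and Its Breakdown under Undersmoothing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized likelihood localization fits a smooth log-density on each side of every candidate split and keeps the best split. Xing, Shang, Miao and Du bound its relative error by $(nh)^{-1}+\lambda$, which is at best the rate of density estimation. We study how far this can be improved for exact fits with an order-$m$ derivative penalty on $[0,1]^d$, $m>d/2$, and a deterministic smoothing parameter $\lambda\to0$. The change is interior, and the two densities are fixed, continuous and positive. If the effective dimension $h^{-1}=\lambda^{-d/(2m)}$ is $o(n)$, then with probability tending to one the estimator maximizes the likelihood formed from the true densities. Its relative error is therefore $O_P(1/n)$. For $2m\ne d+4$ this condition is sharp: without it, the estimator is inconsistent for some smooth pair of densities. When $nh\to0$, the estimated change fraction tends to $1/2$ if $2m<d+4$. If instead $2m>d+4$, entropy enters the fitted likelihood with its sign reversed, and the estimator is inconsistent for every pair and every location.

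*Key words:* change point localization; entropy; oracle property; penalized likelihood; undersmoothing.

## 1. Introduction

Likelihood is the standard tool for dating a change in a sequence of observations. When the distributions are multivariate and of unknown shape, each segment's likelihood must be maximized over a large function space. The accuracy of the estimated date then depends on how much the fits are smoothed.

Suppose that $X_1,\dots,X_n$ are independent, with a background density $p$ up to time $\tau_0$ and a post-change density $q$ afterwards. Xing et al. [in press] fit both log-densities by the penalized likelihood method of Silverman [1982] and Gu and Qiu [1993], and optimize over the split. Their Theorem 2 states that
$$|\hat\tau-\tau_0|/n=O\{(nh)^{-1}+\lambda\},\tag{1.1}$$
where $\lambda$ is the smoothing parameter and $h^{-1}$ is the effective dimension. With the best tuning, (1.1) allows an error of $n^{d/(2m+d)}$ observations. It is uninformative when $nh$ is bounded.

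In parametric models, the benchmark is the likelihood estimator with known densities, whose error is the extremal point of a two-sided random walk [Hinkley, 1970]. See Verzelen et al. [2023] for optimal rates in the mean model.

In nonparametric models, errors of order $O_P(1)$ are attained by the empirical measure methods of Dümbgen [1991] and Zou et al. [2014], and by the refined kernel estimator of Madrid Padilla et al. [2023]. Fitting the densities and locating the change on the same data is more delicate. Qian et al. [2024] exhibit failures of in-sample losses in high-dimensional regression and propose cross-fitting. For regression in fixed dimension, Rakhlin and Zhai [2019] and Buchholz [2022] prove that kernel interpolation is inconsistent. We know of no earlier result that locates the breakdown point of an in-sample penalized likelihood change point estimator, or describes its limit beyond that point.

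We do both for a fixed pair of continuous positive densities, a derivative penalty of order $m>d/2$, and $\lambda\to0$. Throughout the range $nh\to\infty$, both terms of (1.1) can be removed, and the estimator agrees asymptotically with the known-density benchmark. No logarithmic margin, sample splitting or refinement is needed. For $2m\ne d+4$, this range cannot be enlarged even if only consistency for all pairs is required. The negative result comes from an expansion of the fitted likelihood that is valid for arbitrarily small $\lambda$.

**Example:** *Two classical penalties.* Let $d=1$. With the cubic spline penalty, $m=2$, the estimator has oracle accuracy if $n^{-4}\ll\lambda\ll1$. If $\lambda\ll n^{-4}$, then $\hat\tau/n\to1/2$ wherever the change lies. With Silverman's third-derivative penalty, oracle accuracy holds if $n^{-6}\ll\lambda\ll1$. If $\lambda\ll n^{-6}$, the coefficient of the entropy in the fitted negative log-likelihood changes from $1$ to $-1/4$. The estimator then stays away from the true change point, even one at the midpoint.

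Section 2 gives the model and the expansion of the fitted likelihood. Section 3 presents the localization results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. The Fitted Penalized Likelihood

### 2.1 Model Setup

Let $\mathcal X=[0,1]^d$, let $m>d/2$ be an integer, and put $J(\eta)=\int_{\mathcal X}|\nabla^m\eta|^2$ for $\eta$ in the Sobolev space $H^m(\mathcal X)$. The loss of an observation and the cost of a segment $I$ are
$$\ell(\eta;x)=-\eta(x)+\int_{\mathcal X}e^\eta+\frac\lambda2J(\eta),\qquad L_I=\inf_{\eta\in H^m}\sum_{i\in I}\ell(\eta;X_i).$$
For a fixed $\alpha\in(0,1/2)$, let $\hat\tau$ be any minimizer of
$$G(k)=L_{1:k}+L_{k+1:n},\qquad \alpha n\le k\le(1-\alpha)n.$$
This is estimator (3.9) of Xing et al. [in press] with the derivative penalty, and with the integral signed as in their (2.4). We write
$$h=\lambda^{d/(2m)},\qquad b=2m/d,\qquad\text{so that }\lambda n^b=(nh)^b.$$

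**Assumption 1** *The densities $p$ and $q$ are continuous and strictly positive on $\mathcal X$. They do not depend on $n$, and neither do $m$ and $d$. The change point satisfies $\tau_0/n\to t_0\in(\alpha,1-\alpha)$. The sequence $\lambda=\lambda_n>0$ is deterministic and tends to zero.*

### 2.2 Expansion of the Segment Cost

Let $\mathcal I$ be the family of initial and terminal segments of length at least $\alpha n$. For $I\in\mathcal I$, let $p_I$ be the average density of its observations. Put $\operatorname{Ent}(f)=-\int f\log f$ and
$$\sigma=\min\{2,m-d/2\},\qquad \beta=\frac d{2\sigma},\qquad \kappa=\beta(b-1)-1=\max\Big\{0,\frac{2m-d-4}4\Big\}.$$

**Theorem 1** *Under Assumption 1, the following hold uniformly in $I\in\mathcal I$.*

*(a) If $nh\to\infty$, then $L_I/|I|=1+\operatorname{Ent}(p_I)+o_P(1)$.*

*(b) Let $2m\ne d+4$. There is a continuous function $\psi$ on $[0,\infty)$, depending only on $m$ and $d$, such that whenever $nh=O(1)$,*
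$$\frac{L_I}{|I|}=\beta\log(\lambda|I|^b)-\kappa\operatorname{Ent}(p_I)+\int p_I\,\psi\big(\lambda|I|^bp_I^{\,b-1}\big)+o_P(1).\tag{2.1}$$

When $nh\to0$, the integral in (2.1) tends to the constant $\psi(0)$. The entropy then has coefficient $-\kappa\le0$, in place of the coefficient $1$ in part (a).

The following heuristic explains the sign. For very small $\lambda$ the fit has a peak at each observation. If $2m<d+4$, the roughness of a peak is concentrated at its tip, so its height does not depend on its neighbors. If $2m>d+4$, the roughness is spread over the gap between neighbors, and a sharp peak is cheaper when that gap is wide. The peaks are then highest where the true density is lowest.

## 3. Change Point Localization

### 3.1 Oracle Accuracy

The negative log-likelihood with known densities is
$$G^*(k)=-\sum_{i\le k}\log p(X_i)-\sum_{i>k}\log q(X_i).$$

**Theorem 2** *Suppose that Assumption 1 holds, $p\ne q$ and $nh\to\infty$. Then*
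$$\Pr\big(\hat\tau\in\operatorname{argmin}_kG^*(k)\big)\to1.$$
*In particular, $|\hat\tau-\tau_0|/n=O_P(1/n)$.*

No estimator has a smaller order of error. Even with $p$ and $q$ known, the two error probabilities in deciding between $\tau_0$ and $\tau_0+1$ add up to at least $\int\min(p,q)>0$.

### 3.2 Breakdown under Undersmoothing

Let $p_t$ and $q_t$ be the limiting average densities before and after the fraction $t$:
$$p_t=\frac{\min(t,t_0)p+(t-t_0)_+q}{t},\qquad q_t=\frac{(t_0-t)_+p+\{1-\max(t,t_0)\}q}{1-t}.$$
On $[\alpha,1-\alpha]$, define
$$\mathcal E(t)=t\operatorname{Ent}(p_t)+(1-t)\operatorname{Ent}(q_t),$$
$$K(t)=b\beta\{t\log t+(1-t)\log(1-t)\}-\kappa\,\mathcal E(t).$$
We say that $\hat\tau$ *misses the change* if $\Pr(|\hat\tau-\tau_0|>cn)\to1$ for some $c>0$.

**Theorem 3** *Suppose that Assumption 1 holds and $2m\ne d+4$.*

*(a) If $nh\to0$, the distance from $\hat\tau/n$ to the set of minimizers of $K$ tends to zero in probability. If $2m<d+4$, this set is $\{1/2\}$. If $2m>d+4$, then $\hat\tau$ misses the change for every $p\ne q$ and every $t_0$.*

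*(b) If $nh$ has a finite positive limit, there are infinitely differentiable positive densities $p\ne q$ and a fraction $t_0\in(\alpha,1-\alpha)$ for which $\hat\tau$ misses the change.*

Part (b) applies however small the effective dimension is as a fixed proportion of $n$. Together, the two theorems give an equivalence.

**Corollary 1** *Let $2m\ne d+4$ and fix a sequence $\lambda_n\to0$. With $p\ne q$ and $\tau_0$ ranging over all choices allowed by Assumption 1, the following are equivalent:*

*(i) $nh\to\infty$;*

*(ii) $|\hat\tau-\tau_0|=o_P(n)$ for every choice;*

*(iii) $\Pr(\hat\tau\in\operatorname{argmin}G^*)\to1$ for every choice.*

## 4. Discussion

For a fixed change and $2m\ne d+4$, bound (1.1) identifies the right range of smoothing parameters $\lambda\to0$, but overstates the error throughout that range. To first order, localization involves no trade-off between bias and variance.

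We have not treated shrinking jumps, data-driven smoothing, or fits restricted to finitely many knots. The case $2m=d+4$ is covered by Theorem 2 but not by Theorem 3, because inequality (S.5) below acquires a logarithmic factor there.

## Supplementary Material

Two techniques are borrowed from homogenization. The iteration from large to small scales in Lemma S.2 is in the spirit of Avellaneda and Lin [1987]. The comparison with block problems in Lemma S.4 follows the approach of Dal Maso and Modica [1986].

### S1. Preliminaries

Fix $c_0>0$ with $c_0\le p,q\le1/c_0$. Constants $C$ may depend on $m,d,\alpha,p,q$, and "w.h.p." means with probability tending to one. We write $P_I$ for the empirical measure of a segment, and $p_If=\int p_If$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $|y|\le1/2$ and zero for $|y|\ge1$.

We use standard Sobolev inequalities [Adams and Fournier, 2003], rescaled to a box with sides between $R$ and $4R$. With norms taken on that box, and $\pi$ ranging over polynomials of degree less than $m$,
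$$\|f\|_\infty\le CR^{-d}\|f\|_1+CR^{m-d/2}\|\nabla^mf\|_2,\qquad \min_\pi\|f-\pi\|_\infty\le CR^{m-d/2}\|\nabla^mf\|_2.\tag{S.1}$$
If $|\nabla^k\varphi|\le AR^{-k}$ for $k\le m$, the product rule and interpolation give, for every $\delta>0$,
$$\|\nabla^m(\varphi f)-\varphi\nabla^mf\|_2^2\le\delta\|\nabla^mf\|_2^2+C_{A,\delta}R^{-2m-d}\|f\|_1^2.\tag{S.2}$$

**Lemma S.1** *For $0<\epsilon\le1$ there is a random partition of $\mathcal X$ into dyadic cubes $Q$ with the following properties. The function $\omega$ equal to $(n|Q|)^{1/d}$ on $Q$ satisfies $\omega\ge1$ and $\mathbb E\int\omega^k\le C_{k,\epsilon}$ for all $k$. W.h.p., for all $I\in\mathcal I$, all cubes $Q$ of the partition, all $f\in H^m$ and all $s>0$,*
$$P_I(Q)\le C|Q|,\qquad |(P_I-p_I)(f1_Q)|\le\epsilon\int_Q|f|+T_Q,\qquad P_I(|f|1_Q)\le C\int_Q|f|+T_Q,$$
*where $T_Q=\int_Q\{s|\nabla^mf|^2+Cs^{-1}n^{-b}\omega^{2m}\}$.*

*Proof.* Call $Q$ regular if $|(P_I-p_I)(\pi1_Q)|\le\epsilon\int_Q|\pi|$ for all $I$ and all $\pi$. Expand $\pi$ in a fixed basis rescaled to $Q$, and apply Bernstein's maximal inequality to the partial sums for each basis element. This gives
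$$\Pr(Q\text{ is not regular})\le Ce^{-c_\epsilon n|Q|}.$$

Start from $\mathcal X$, which is regular w.h.p. Split a cube whenever all its children are regular and have volume at least $1/n$. A terminal cube with $n|Q|\ge2^d$ has an irregular child, which proves the moment bounds.

Taking $\pi=1$ gives $P_I(Q)\le C|Q|$. By (S.1), the other two inequalities hold with remainder $C|Q|^{m/d+1/2}\|\nabla^mf\|_{L^2(Q)}$. Young's inequality bounds this by $T_Q$. ∎

### S2. Proofs of Theorem 1(a) and Theorem 2

**Lemma S.2** *Let $nh\to\infty$. W.h.p. every $L_I$ is attained at a unique $\hat\eta_I$. Theorem 1(a) holds, and the functions $\xi_I=|\hat\eta_I-\log p_I|+\lambda J(\hat\eta_I)$ satisfy*
$$\max_I\Big(\int\xi_I+P_I\xi_I\Big)=o_P(1),\qquad \max_I\Big(\int\xi_I^2+P_I\xi_I^2\Big)=O_P(1).$$

*Proof. First moments.* Write $\eta=\log p_I+g$ and $B(\eta)=\int p_I(e^g-1-g)$. Then
$$P_I\ell(\eta;\cdot)=1+\operatorname{Ent}(p_I)+B(\eta)+\tfrac\lambda2J(\eta)-(P_I-p_I)\eta.$$
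Since $e^g-1-g\ge|g|-1$, we have $\int|\eta|\le C\{1+B(\eta)\}$. Apply Lemma S.1 with $s=\lambda/4$ and a small fixed $\epsilon$. As $\lambda n^b\to\infty$, uniformly in $I$ and $\eta$,
$$P_I\ell(\eta;\cdot)\ge1+\operatorname{Ent}(p_I)+\tfrac12B(\eta)+\tfrac\lambda4J(\eta)-C\epsilon-o_P(1).$$
The objective is thus coercive on $H^m$. It is also continuous and strictly convex, so it has a unique minimizer.

The functions $\log p_I$ lie in a compact subset of $C(\mathcal X)$. Each is therefore uniformly within $\epsilon$ of some $\eta^\circ$ from a fixed finite set of smooth functions, and
$$P_I\ell(\eta^\circ;\cdot)\le1+\operatorname{Ent}(p_I)+C\epsilon+o_P(1).$$
Letting $\epsilon\to0$ proves Theorem 1(a) and shows that $B(\hat\eta_I)+\lambda J(\hat\eta_I)=o_P(1)$. The bound $|g|\le\delta+C_\delta(e^g-1-g)$ then gives $\int\xi_I=o_P(1)$. The last inequality of Lemma S.1, with $f=\hat\eta_I-\eta^\circ$ and $s=\lambda$, gives $P_I\xi_I=o_P(1)$.

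*Second moments.* Use the partition with $\epsilon=c_0/4$. Dilate $\mathcal X$ to $\Omega=[0,R_0]^d$, where $R_0=\lambda^{-1/(2m)}$, and put $\nu=R_0^dP_I$. In these coordinates $\eta=\hat\eta_I$ minimizes $\int_\Omega(e^\eta+\frac12|\nabla^m\eta|^2)-\nu(\eta)$. Once $nh\ge1$, each partition cube has side at most $\omega$.

Fix $x\in\Omega$, let $\Omega_R=\{y\in\Omega:|y-x|_\infty\le R\}$, and put
$$\mu(R)=R^{-d}\int_{\Omega_R}(|\eta|+|\nabla^m\eta|^2),\qquad \mathcal M(x)=1+\sup_{R\ge1}R^{-d}\int_{\Omega_R}\omega^{2m+d}.$$
For $1\le R\le R_0/2$, take a cutoff $\varphi$ equal to one on $\Omega_R$ and zero off $\Omega_{2R}$, with $|\nabla^k\varphi|\le CR^{-k}$. The first-order condition in the direction $\varphi\eta$ is
$$\int\varphi\eta(e^\eta-p_I)+\int\nabla^m\eta\cdot\nabla^m(\varphi\eta)=(\nu-p_I)(\varphi\eta).$$

On the left, $\eta(e^\eta-p_I)\ge c_0|\eta|/2-C$. By Lemma S.1 with $s=\delta\lambda$, the right side is at most
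$$\frac{c_0}4\int\varphi|\eta|+\delta\int|\nabla^m(\varphi\eta)|^2+C_\delta R^d\mathcal M(x).$$
Here we used that a partition cube meeting $\Omega_{2R}$ satisfies $|Q\cap\Omega_{3R}|\ge|Q|\omega^{-d}$. Apply (S.2) with $\delta^2$ in place of $\delta$, and choose $\delta$ small. For a constant $A\ge1$, we obtain
$$\mu(R)\le\tfrac14\mu(2R)+AR^{-2m}\mu(2R)^2+A\mathcal M(x).\tag{S.3}$$

By the first part, we may also assume $\mu(R_0)\le A$. If $\mu(2R)\le2A\mathcal M(x)$ and $R^{2m}\ge8A^2\mathcal M(x)$, then (S.3) gives $\mu(R)\le2A\mathcal M(x)$. Halving repeatedly from $R_0$, we reach a radius with $R^{2m}\le C\mathcal M(x)$ and $\mu(R)\le2A\mathcal M(x)$. Now (S.1) yields
$$|\hat\eta_I(x)|\le C\{\mu(R)+R^m\mu(R)^{1/2}\}\le C\mathcal M(x).$$

On each partition cube, $\sup_Q\mathcal M\le C\omega^d\inf_Q\mathcal M$. Returning to the original coordinates,
$$\int\hat\eta_I^2+P_I\hat\eta_I^2\le C\int\omega^{2d}\mathcal M^2.$$
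This is $O_P(1)$ by Cauchy–Schwarz, the Hardy–Littlewood maximal inequality in $L^4$, and the moment bounds for $\omega$. ∎

**Proof of Theorem 2.** By Theorem 1(a), $G(k)/n=1+\mathcal E(k/n)+o_P(1)$ uniformly. Strict concavity of entropy makes $t_0$ the unique minimizer of $\mathcal E$. Hence $|\hat\tau-\tau_0|\le j_n$ w.h.p., for some deterministic $j_n\to\infty$ with $j_n=o(n)$.

If $I=I'\cup\{k\}$ with $k\notin I'$, minimality gives
$$\ell(\hat\eta_I;X_k)\le L_I-L_{I'}\le\ell(\hat\eta_{I'};X_k).$$
Also $\int e^{\hat\eta_I}=1$, since constants are not penalized. Therefore, uniformly for $|k-\tau_0|\le2j_n$,
$$\Big|G(k)-G(k-1)-\log\frac qp(X_k)\Big|\le\sum_I\xi_I(X_k)+o(1),\tag{S.4}$$
where $I$ runs over the four segments $1{:}k-1$, $1{:}k$, $k{:}n$ and $k+1{:}n$.

We control the averages of $\xi_I(X_k)$ for each type of segment. Let $\mathcal G_I$ be the event that $\hat\eta_I$ exists and the two sums in Lemma S.2, for this $I$, are at most $\epsilon_n$ and $M$. For a suitable $\epsilon_n\to0$ and large $M$, all these events hold together with limiting probability as close to one as we wish. Put $Y_k=\xi_I(X_k)1_{\mathcal G_I}$.

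For $I=1{:}k-1$, condition on $\mathcal F_k=\sigma(X_1,\dots,X_{k-1})$. The observation $X_k$ is independent of this field and has a bounded density.

For $I=1{:}k$, let $\mathcal F_k$ be generated by the unordered set $\{X_1,\dots,X_k\}$ and by $X_{k+1},\dots,X_n$. Both $\xi_I$ and $\mathcal G_I$ are $\mathcal F_k$-measurable. Exchanging two observations changes the joint density by a factor of at most $c_0^{-4}$. The conditional law of $X_k$ is therefore bounded by $c_0^{-4}P_I$.

In both cases $\mathbb E(Y_k\mid\mathcal F_k)\le C\epsilon_n$ and $\mathbb EY_k^2\le CM$. The variables $Y_k-\mathbb E(Y_k\mid\mathcal F_k)$ are martingale differences in the first case and reverse martingale differences in the second, so they are orthogonal. Terminal segments are handled by reversing time.

For fixed $\delta>0$ and large $n$, the inequalities of Markov and Chebyshev give
$$\Pr\Big(\sum_{|k-\tau_0|\le j}Y_k>\delta j\Big)\le C\min\Big\{\frac{\epsilon_n}\delta,\frac M{\delta^2j}\Big\},\qquad 1\le j\le2j_n.$$
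The sum of these bounds over powers of two tends to zero. Since $Y_k\ge0$, (S.4) implies
$$\max_{0<|j|\le j_n}\frac{|G(\tau_0+j)-G(\tau_0)-Z_j|}{|j|}=o_P(1),\qquad Z_j=G^*(\tau_0+j)-G^*(\tau_0).$$

Extend $Z$ to a two-sided random walk on $\mathbb Z$. Its law does not depend on $n$, and its drifts away from zero are $\mathrm{KL}(q\|p)>0$ and $\mathrm{KL}(p\|q)>0$. Let $j^*$ be its smallest minimizer. By the strong law,
$$\inf_{j\notin\operatorname{argmin}Z}\frac{Z_j-Z_{j^*}}{|j|+|j^*|}>0\quad\text{almost surely}.$$
But $\hat j=\hat\tau-\tau_0$ satisfies $Z_{\hat j}-Z_{j^*}\le o_P(1)(|\hat j|+|j^*|)$. Thus $\hat j$ minimizes $Z$ w.h.p. ∎

### S3. Deterministic Estimates for Undersmoothed Fits

From now on $2m\ne d+4$. Let $0<z\le z_0$, and allow constants to depend on $z_0$ but not on $z$. Put
$$a=\beta\log(1/z),\qquad w=z^{1/(2\sigma)},\qquad\text{so that }e^a=w^{-d}.$$

A *cell* is a unit cube of the integer lattice, and $Q$ now denotes a cell. Let $S$ be a finite set avoiding the cell boundaries. For $x\in S$, let $r_x\le1/2$ be its distance to the union of these boundaries and $S\setminus\{x\}$. Define
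$$\Lambda_Q=\Big\{1+\sum_{x\in S:\ \operatorname{dist}(x,Q)\le2}\log(2/r_x)\Big\}^{2m},\qquad\Lambda_D=\sum_{Q\subset D}\Lambda_Q.$$
These quantities increase when points are added to $S$. For a cube $D$ and $\epsilon\ge0$, put
$$W_D(\zeta)=\int_D\big(e^\zeta+z|\nabla^m\zeta|^2+\sqrt z|\zeta|\big),$$
$$F_D^\epsilon(\zeta)=\int_D\Big(e^\zeta+\frac z2|\nabla^m\zeta|^2+\epsilon\sqrt z|\zeta|\Big)-\sum_{x\in S\cap D}\{\zeta(x)-a\}.$$
Write $\underline F_D^\epsilon$ for the infimum over $H^m(D)$.

For $u\in H^m(Q)$ and $x\pm y\in Q$,
$$|u(x+y)+u(x-y)-2u(x)|\le C\|u\|_{H^m(Q)}|y|^\sigma.\tag{S.5}$$
To see this, extend $u$ to $\mathbb R^d$ and use Fourier inversion, Cauchy–Schwarz and
$$\int\min(1,|y|^4|v|^4)(1+|v|)^{-2m}\,dv\le C|y|^{2\sigma}.$$

**Lemma S.3** *(a) For every $\zeta\in H^m(Q)$ and $0<\delta\le1$,*
$$\sum_{x\in S\cap Q}\{\zeta(x)-a\}_+\le\delta W_Q(\zeta)+C\Lambda_Q/\delta.$$
*(b) There is a smooth $\zeta_0$ on $\mathbb R^d$ such that, for every cell,*
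$$W_Q(\zeta_0)+\sum_{x\in S\cap Q}\{a-\zeta_0(x)\}_+\le C\Lambda_Q.$$

*Proof.* (a) Write $W=W_Q(\zeta)$, so that $\|\sqrt z\zeta\|_{H^m(Q)}\le C(1+W)$. By (S.5), the second differences of $\zeta$ at $x$ are bounded by $C$ for
$$|y|<\rho:=r_x(z/z_0)^{1/(2\sigma)}(1+W)^{-1/\sigma}.$$
Pairing $y$ with $-y$ and using convexity of the exponential gives $W\ge c\rho^de^{\zeta(x)}$. Hence
$$\zeta(x)-a\le C\log(2/r_x)+C\log(1+W).$$
The sum in (a) is therefore at most $C\Lambda_Q^{1/2}(1+W^{1/2})$, and Young's inequality applies.

(b) First let $2m<d+4$, so that $z=w^{2m-d}$. At each $x$ with $r_x>2\sqrt w$, place a translate of
$$\chi(y/\sqrt w)\{a-d\log(1+|y|^2/w^2)\},$$
and let $\zeta_0$ be the sum of these disjointly supported peaks. The expression in braces is $O(1)$ where the cutoff varies. Each peak thus has $m$th derivatives of size $O\{(w+|y|)^{-m}\}$ and contributes $O(1)$ to $W_Q$. At its center, $\zeta_0=a$. At each remaining point of $S$, $\zeta_0=0$ and $a\le2d\log(2/r_x)$.

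Now let $2m>d+4$, so that $w^2=\sqrt z$. Choose a smooth $\gamma$ with $\gamma(0)=0$ and $\min(1,|y|^2)\le\gamma(y)\le1$. Put
$$g(y)=\prod_{x\in S}\gamma(y-x),\qquad v(y)=\sum_{x\in S}\log(2/r_x)\,\chi\Big(\frac{y-x}2\Big),\qquad \zeta_0=a-\frac g{\sqrt z}-2dv.$$
Every $x\in S$ other than a chosen nearest point to $y$ has $|y-x|\ge r_x/2$. Hence $g\ge\varrho^2e^{-2v}$, where $\varrho=\min\{1,\operatorname{dist}(\cdot,S)\}$. Since $e^{-t}\le C(1+t)^{-d}$ for $t\ge0$,
$$e^{\zeta_0}\le Cw^{-d}(1+\varrho^2/w^2)^{-d},$$
and so $\int_Qe^{\zeta_0}\le C\Lambda_Q$. By the product rule, the derivatives of $\sqrt z\zeta_0$ of order at most $m$ are bounded on $Q$ by $C\Lambda_Q^{1/2}$. Finally, $a-\zeta_0(x)=2dv(x)$ for $x\in S$. ∎

A *block* is a cube $B$ made of cells. For $0<\epsilon\le1/2$, Lemma S.3 gives
$$F_B^\epsilon(\zeta)\ge\frac\epsilon2W_B(\zeta)-\frac C\epsilon\Lambda_B,\qquad F_B^\epsilon(\zeta_0)\le C\Lambda_B.$$
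Thus a minimizer $\zeta_B$ exists, and
$$|\underline F_B^\epsilon|+W_B(\zeta_B)\le C_\epsilon\Lambda_B.\tag{S.6}$$
Using $\zeta_B$ as a competitor at nearby values of $z$ shows that $\underline F_B^\epsilon$ is continuous in $z$.

**Lemma S.4** *For each $0<\epsilon\le1/2$ there is an integer $R$, independent of $S$ and of $z\le z_0$, such that every cube $\Omega$ tiled by blocks $B$ of side $R$ satisfies*
$$\underline F_\Omega^0\le\sum_B\underline F_B^\epsilon+\epsilon\sum_{Q\subset\Omega}\Lambda_Q^2.$$

*Proof.* On each block set $\zeta=\zeta_0+\varphi_B(\zeta_B-\zeta_0)$. Here $\varphi_B$ is a rescaled smooth cutoff that vanishes near $\partial B$ and equals one outside a boundary layer of width $\rho R\ge1$. This defines $\zeta\in H^m(\Omega)$.

Let $T$ be the union of the cells meeting these layers, and put $\Sigma=\sum_{Q\subset\Omega}\Lambda_Q^2$. Cauchy–Schwarz gives
$$\Lambda_T\le C\sqrt\rho\,\Sigma,\qquad \sum_B\Lambda_B^2\le R^d\Sigma.$$

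We have $e^\zeta\le e^{\zeta_B}+1_Te^{\zeta_0}$ and $-\zeta\le-\zeta_B+1_T(\zeta_B-\zeta_0)_+$. By Lemma S.3 and (S.6), gluing therefore increases the likelihood terms by at most $C_\epsilon\delta\Sigma+C\Lambda_T/\delta$.

For the penalty, write $f=\zeta_B-\zeta_0$. Then
$$|\nabla^m\zeta|^2\le(1+\delta)|\nabla^m\zeta_B|^2+\frac C\delta\Big\{1_T|\nabla^m\zeta_0|^2+|\nabla^m(\varphi_Bf)-\varphi_B\nabla^mf|^2\Big\}.$$
On $B$, both $z\|\nabla^mf\|_2^2$ and $\sqrt z\|f\|_1$ are at most $C_\epsilon\Lambda_B$. Applying (S.2) with $\delta^2$ in place of $\delta$, we obtain
$$F_\Omega^0(\zeta)-\sum_B\underline F_B^\epsilon\le\big(C_\epsilon\delta+C\sqrt\rho/\delta+C_{\epsilon,\delta,\rho}R^{-2m}\big)\Sigma.$$
Choose $\delta$, then $\rho$, then $R$. ∎

**Lemma S.5** *For fixed $B$, $S\subset B$ and $0<\epsilon\le1/2$, the quantity $\underline F_B^\epsilon$ has a finite limit as $z\to0$.*

*Proof.* It is bounded by (S.6). Take $z_j\to0$ along which it tends to its lower limit, and let $\zeta_j$ be the minimizers. By (S.6), $u_j=\sqrt{z_j}\zeta_j$ is bounded in $H^m(B)$. Along a subsequence, $u_j\to u$ weakly in $H^m$, strongly in $H^{m-1}$, and uniformly.

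Boundedness of $\int e^{\zeta_j}$ forces $u\le0$. Also $-\sum_{x\in S}\zeta_j(x)$ is bounded above, so $u=0$ on $S$.

*Case $2m>d+4$.* The convergence also holds in $C^2$. Put
$$I_x(u)=\int_{\mathbb R^d}\exp\{\tfrac12y^\top\nabla^2u(x)y\}\,dy\in(0,\infty],$$
$$\Theta(u)=\int_B\big(\tfrac12|\nabla^mu|^2+\epsilon|u|\big)+\sum_{x\in S}\{1+\log I_x(u)\}.$$
Pair $y$ with $-y$, rescale by $z_j^{1/4}$, and apply Fatou's lemma. This gives
$$\int_{|y|<r_x/2}e^{\zeta_j(x+y)}\,dy\ge e^{\zeta_j(x)-a}I_{x,j},\qquad\liminf_jI_{x,j}\ge I_x(u).$$
Since $Ie^t-t\ge1+\log I$, the lower limit of $\underline F_B^\epsilon$ is at least $\Theta(u)$. In particular, each Hessian $\nabla^2u(x)$ is negative definite.

Conversely, let $u_\delta=u-\delta g$, with $g$ from Lemma S.3, so that $u_\delta<0$ off $S$. Choose a smooth $f$ with $f(x)=\log I_x(u_\delta)$ on $S$. Laplace's method gives
$$F_B^\epsilon(u_\delta/\sqrt z+a-f)\to\Theta(u_\delta).$$
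Letting $\delta\to0$ bounds the upper limit by $\Theta(u)$.

*Case $2m<d+4$.* Put $v_0(y)=-d\log(1+|y|^2)$ and
$$c_*=\inf_v\Big\{-v(0)+\int_{\mathbb R^d}\big(e^v+\tfrac12|\nabla^mv|^2\big)\Big\},$$
where $v\in H^m_{\rm loc}(\mathbb R^d)$ equals $v_0$ outside a compact set. For such a $v$ and a small fixed $\rho$, take
$$\zeta(y)=-a+\sum_{x\in S}\chi\Big(\frac{y-x}\rho\Big)\Big\{v\Big(\frac{y-x}w\Big)+2a\Big\}.$$
Within distance $\rho/2$ of $x$, this equals $a+v((y-x)/w)$. Elsewhere it equals $-a+O(1)$ and has bounded derivatives. Since $z=w^{2m-d}$, the upper limit of $\underline F_B^\epsilon$ is at most $|S|c_*$. Applied to a nonempty $S$, this and (S.6) show that $c_*$ is finite.

For the lower limit, fix $x\in S$. Since $\sigma<2$, (S.5) and the density of smooth functions show that the second difference of $u$ at $x$ is $o(|y|^\sigma)$. As $u\le0=u(x)$, it follows that $u(x+y)=o(|y|^\sigma)$.

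Let $\varphi=\chi((\cdot-x)/\rho)$, and define on $\mathbb R^d$
$$\tilde\zeta_j=\varphi\zeta_j+(1-\varphi)\{a+v_0((\cdot-x)/w)\}.$$
The function $\tilde\zeta_j(x+w\,\cdot)-a$ is admissible for $c_*$. The added tail has vanishing mass and penalty, so
$$c_*\le a-\zeta_j(x)+\int_{|y-x|<\rho}e^{\zeta_j}+\tfrac12\|\nabla^m(\varphi u_j)\|_2^2+o(1).$$

The difference $\nabla^m(\varphi u_j)-\varphi\nabla^mu_j$ converges in $L^2$ to the same expression for $u$. By (S.2), that expression tends to zero as $\rho\to0$, because the $L^1$ norm of $u$ on the cube of side $2\rho$ about $x$ is $o(\rho^{m+d/2})$. Sum over $x$, let $j\to\infty$, and then let $\rho\to0$. The lower limit is at least $|S|c_*$. ∎

### S4. Proof of Theorem 1(b)

Fix $\epsilon$ and take $R$ from Lemma S.4. Dilate $\mathcal X$ to a cube $\Omega$ of volume $V\asymp n$ whose side is a multiple of $R$. Constants below may depend on the bounds for $V/n$. For a segment of length $N$, let $S$ consist of its dilated observations. The substitution $\zeta=\eta+\log(N/V)$ gives
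$$L_I=\underline F_\Omega^0+N\log(N/V)+N\beta\log z,\qquad z=z_I=N\lambda V^{b-1}.\tag{S.7}$$
Here $z_I$ is bounded, and we take $z_0$ above its bound.

Compute $\Lambda_Q$ from the whole sample, which dominates its value for every segment. Its moments of all orders are bounded. Indeed, the number of points near $Q$ has bounded moments. Given which points fall there, they are independent with bounded densities, so the logarithms of the relevant distances have bounded moments. The same holds for Poisson samples with comparable intensities.

*Step 1: reduction to blocks.* Suppose that $F_\Omega^0(\zeta)\le F_\Omega^0(\zeta_0)$, and put
$$A=\int_\Omega(e^\zeta+z|\nabla^m\zeta|^2),\qquad U=\sqrt z\int_\Omega|\zeta|.$$
Lemma S.3 gives $A\le4\delta U+C\Lambda_\Omega/\delta$ for $\delta\le1/4$. It also gives $-\sum_{x\in S}\zeta(x)\le C\Lambda_\Omega$.

Apply Lemma S.1 to $f=\sqrt z\zeta$, with tolerance $c_0/2$ and $s=n^{-b}$. Since $-p_If\ge c_0\int|f|-C\int f_+$ and $f_+\le\sqrt z\,e^\zeta$, we obtain
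$$U\le C\Big(A+\Lambda_\Omega+V\int_{\mathcal X}\omega^{2m}\Big).$$
For small $\delta$, these bounds imply $U\le VY_n$, where
$$Y_n=C\Big(V^{-1}\sum_Q\Lambda_Q^2+\int_{\mathcal X}\omega^{2m}\Big).$$
The mean of $Y_n$ is bounded independently of $\epsilon$.

It follows that $\sum_B\underline F_B^\epsilon\le\underline F_\Omega^\epsilon\le\underline F_\Omega^0+\epsilon VY_n$. Together with Lemma S.4, this gives, w.h.p. and for all $I$,
$$\Big|\underline F_\Omega^0-\sum_B\underline F_B^\epsilon\Big|\le\epsilon VY_n.$$

*Step 2: averaging over blocks.* Let $f_\epsilon(z,\theta)=R^{-d}\,\mathbb E\underline F_B^\epsilon$ when $S$ is a Poisson process of intensity $\theta$ on one block. By (S.6) and dominated convergence, $f_\epsilon$ is continuous. By Lemma S.5, $f_\epsilon(z,1)$ has a finite limit as $z\to0$.

Replace the numbers of observations from $p$ and from $q$ in $I$ by independent Poisson variables with the same means. The block values become independent, with bounded sixth moments. Their average therefore deviates from its mean by any fixed amount with probability $O(n^{-3})$. Both counts equal their means with probability at least $c/n$. Conditioning on that event and taking a union bound over at most $2n$ segments leaves a probability $O(1/n)$.

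Within each block, the intensity $Np_I/V$ varies by $o(1)$, uniformly. The law of the block is thus within $o(1)$ in total variation of a homogeneous Poisson law. By the moment bounds, the means also differ by $o(1)$. Hence, uniformly in $I$,
$$\Big|V^{-1}\underline F_\Omega^0-\int_{\mathcal X}f_\epsilon\big(z_I,Np_I(x)/V\big)\,dx\Big|\le\epsilon Y_n+o_P(1).\tag{S.8}$$

*Step 3: scaling.* Let $\Phi_N(z)$ be $\underline F^0/N$ for $N$ uniform points in a cube of volume $N$. If the same configuration is placed in a cube of volume $N/\theta$, a change of variables gives exactly
$$\underline F^0/N=\Phi_N(z\theta^{b-1})+\kappa\log\theta.$$
Indeed, shifting $\zeta$ contributes $-\log\theta$, and changing $a$ contributes $\beta(b-1)\log\theta$.

Fix $z<z_0$ and $\theta>0$. Apply (S.8) to a whole uniform sample, choosing $V$ so that $\theta_N=N/V\to\theta$ and using the penalty $z(\theta/\theta_N)^{b-1}$. By continuity of $f_\epsilon$,
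$$\big|\theta\{\Phi_N(z\theta^{b-1})+\kappa\log\theta\}-f_\epsilon(z,\theta)\big|\le\epsilon Y_N+o_P(1).$$
Since $\epsilon$ is arbitrary and $\mathbb EY_N\le C$, the variable $\Phi_N(z)$ converges in probability to a constant $\psi(z)$. As $z_0$ is arbitrary, this defines $\psi$ on $(0,\infty)$ in terms of $m$ and $d$ alone.

Evaluating the last inequality on the event that $Y_N$ is at most twice its mean bound gives
$$\big|f_\epsilon(z,\theta)-\theta\{\psi(z\theta^{b-1})+\kappa\log\theta\}\big|\le C\epsilon,\tag{S.9}$$
uniformly for $0<z<z_0$ and $\theta$ in a compact subset of $(0,\infty)$. Taking $\theta=1$ shows that $\psi$ is continuous and has a finite limit at zero.

Insert (S.9) into (S.8) and let $\epsilon\to0$. Equation (S.7) and the identity $\kappa+1=\beta(b-1)$ now give (2.1). ∎

### S5. Proofs of Theorem 3 and Corollary 1

Suppose that $\lambda n^b\to z_*\in[0,\infty)$. By Theorem 1(b), uniformly in $t=k/n$,
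$$G(k)/n=\beta\log(\lambda n^b)+K(t)+\Psi(t)+o_P(1),$$
where
$$\Psi(t)=t\int p_t\,\psi(z_*t^bp_t^{\,b-1})+(1-t)\int q_t\,\psi\{z_*(1-t)^bq_t^{\,b-1}\}.$$
Hence $\hat\tau/n$ approaches the compact set of minimizers of the continuous function $K+\Psi$. If $t_0$ is not in this set, $\hat\tau$ misses the change.

**Part (a).** Here $z_*=0$, so $\Psi$ is constant. If $2m<d+4$, then $\kappa=0$ and $K$ is uniquely minimized at $1/2$.

If $2m>d+4$, direct differentiation gives $\mathcal E'(t_0+)=\mathrm{KL}(q\|p)$ and $\mathcal E'(t_0-)=-\mathrm{KL}(p\|q)$. Thus
$$K'(t_0+)-K'(t_0-)=-\kappa\{\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)\}<0.$$
An interior minimizer must satisfy $K'(t_0-)\le0\le K'(t_0+)$, so $t_0$ is not one.

**Part (b).** Fix $t_1\in(\alpha,1/2)$, and first take $q=p$. The value of $K+\Psi$ at $t_1$ minus its value at $1/2$ has the form $\int\Xi(p(x))\,dx$, where $\Xi$ is continuous on $(0,\infty)$ and does not depend on $p$. Continuity of $\psi$ at zero gives
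$$\lim_{y\to0}\frac{\Xi(y)}y=b\beta\{t_1\log t_1+(1-t_1)\log(1-t_1)+\log2\}\in(0,\infty).\tag{S.10}$$

Suppose that $\int\Xi(p)=0$ for every smooth positive density. By bounded approximation, the same holds for the density taking only the values $y\in(0,1)$ and $2$. This gives $\Xi(y)=-(1-y)\Xi(2)$ for all $y\in(0,1)$, contradicting (S.10).

There is therefore a smooth positive $p$ for which $K+\Psi$ differs at $t_1$ and $1/2$. Let $t_0$ be whichever of these two points has the larger value. The strict inequality persists when $q\ne p$ is smooth and uniformly close to $p$. For this pair, $t_0$ is not a minimizer. ∎

**Proof of Corollary 1.** Theorem 2 shows that (i) implies (iii). The minimizers of $G^*$ lie within $O_P(1)$ of $\tau_0$, so (iii) implies (ii). If (i) fails, $nh$ has a finite limit along a subsequence. Theorem 3 applies along that subsequence, with $t_0\ne1/2$ if the limit is zero, and contradicts (ii). ∎

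## References

Robert A. Adams and John J. F. Fournier. *Sobolev Spaces*. Academic Press, second edition, 2003.

Marco Avellaneda and Fang-Hua Lin. Compactness methods in the theory of homogenization. *Communications on Pure and Applied Mathematics*, 40:803–847, 1987.

Simon Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. In *Conference on Learning Theory*, 2022.

Gianni Dal Maso and Luciano Modica. Nonlinear stochastic homogenization and ergodic theory. *Journal für die reine und angewandte Mathematik*, 368:28–42, 1986.

Lutz Dümbgen. The asymptotic behavior of some nonparametric change-point estimators. *Annals of Statistics*, 19:1471–1495, 1991.

Chong Gu and Chunfu Qiu. Smoothing spline density estimation: theory. *Annals of Statistics*, 21:217–234, 1993.

David V. Hinkley. Inference about the change-point in a sequence of random variables. *Biometrika*, 57:1–17, 1970.

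Carlos Misael Madrid Padilla, Haotian Xu, Daren Wang, Oscar Hernan Madrid Padilla, and Yi Yu. Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491, 2023.

Chengde Qian, Guanghui Wang, Zhaojun Wang, and Changliang Zou. Changepoint detection in complex models: cross-fitting is needed. arXiv:2411.07874, 2024.

Alexander Rakhlin and Xiyu Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Conference on Learning Theory*, 2019.

Bernard W. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. *Annals of Statistics*, 10:795–810, 1982.

Nicolas Verzelen, Magalie Fromont, Matthieu Lerasle, and Patricia Reynaud-Bouret. Optimal change-point detection and localization. *Annals of Statistics*, 51, 2023.

Xin Xing, Zuofeng Shang, Hongyu Miao, and Pang Du. Model-free multivariate change point detection and localization with statistical guarantee. *Statistica Sinica*, in press. doi:10.5705/ss.202024.0320.

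Changliang Zou, Guosheng Yin, Long Feng, and Zhaojun Wang. Nonparametric maximum likelihood approach to multiple change-point problems. *Annals of Statistics*, 42:970–1002, 2014.
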